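# The Least Cost of Time-Consistent Liquidity Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse trader buys $Q$ shares in the mean-variance model of Huberman and Stanzl (2005), with constant price impact, normal shocks, and a fixed fee per order. Net of a charge that no strategy avoids, the best deterministic schedule costs an amount of order $Q^2$. We show that time-consistent (subgame-perfect) strategies that depend on the history can do much better. If the deadline is at least an explicit multiple of $\sqrt Q$, their least cost is $(B^*+o(1))Q^{3/2}$ as $Q\to\infty$, and no deadline allows less. The constant $B^*$ is explicit and is the same for every positive fee. When noise-trading risk is not too large, we also locate, to within a bounded number of periods, the deadline at which the deterministic solution stops being unique.

## 1. Introduction

How cheaply can a large order be executed by a trader who cannot bind himself to a plan? Huberman and Stanzl (2005) prove that, for a given number of trades, their mean-variance problem has exactly one time-consistent solution. This solution ignores price movements. They then add a fee and optimize the number of trades. Later work improves on deterministic schedules by reacting to prices, but assumes that the trader can commit (Almgren and Lorenz (2007), Lorenz and Almgren (2011)). These findings suggest that the gains from reacting to prices require commitment.

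They do not. Suppose that the fee is paid order by order, so that the number of trades can be reconsidered like any other decision. At certain positions the trader is indifferent between two numbers of remaining trades. He can break the tie according to past prices, which hedges a small part of his earlier risk. This small hedge can be amplified until it removes almost all the risk of a large order.

We determine how far the improvement goes when the price impact is constant, shocks are normal, and the order is large. Costs are measured net of the initial value of the order and of an unavoidable permanent-impact charge. With enough time, the cost falls from order $Q^2$ to $B^*Q^{3/2}$, and its variance falls from order $Q^2$ to at most order $Q$. A matching lower bound holds for all time-consistent strategies and all deadlines. Without a fee the deterministic solution is unique, so a sufficiently large trader can be better off paying a fee than trading for free.

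The second result concerns short deadlines. If noise-trading risk is not too large, there is an explicit $g>1$ such that the deterministic solution remains unique up to $\log_g Q-O(1)$ periods. A bounded number of further periods suffices to cut the cost by any prescribed factor. For large orders this happens well before the trade duration that Huberman and Stanzl find optimal.

Section 2 sets up the problem. Section 3 gives the least cost, and Section 4 the uniqueness threshold. Related work is discussed in Section 5, and Section 6 concludes. The Appendix contains the proofs.

## 2. The Trader's Problem

A trader must buy $Q>0$ shares within $N$ periods. His order in period $n$ is $q_n\in\mathbb R$. His *position* $Q_n$ is the number of shares still to be bought, so $Q_1=Q$, $Q_{n+1}=Q_n-q_n$, and $Q_{N+1}=0$. Prices follow

$$p_n=\hat p_n+\lambda(q_n+\eta_n),\qquad \hat p_{n+1}=\alpha\hat p_n+(1-\alpha)p_n+\varepsilon_{n+1},$$

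with $\lambda>0$ and $0\le\alpha\le1$. The noise trades $\eta_n$ and the news $\varepsilon_n$ are independent centered normal variables with variances $\sigma_\eta^2\ge0$ and $\sigma_\varepsilon^2>0$. The order $q_n$ is chosen after $\varepsilon_n$ is observed and before $\eta_n$ is. Each nonzero order incurs a fee $k>0$. Risk aversion is $R>0$. All parameters other than $Q$ and $N$ are fixed throughout.

Put $a=(1+\alpha)\lambda/2$ and $f(q)=aq^2+k\mathbf 1_{q\ne0}$. Summation by parts shows that expenditures from period $n$ on, fees included, equal $\hat p_nQ_n+(1-\alpha)\lambda Q_n^2/2+\mathcal C_n$, where

$$\mathcal C_n=\sum_{j=n}^N\big[f(q_j)+\xi_j\big],\qquad \xi_j=\lambda\eta_j(Q_j-\alpha Q_{j+1})+\varepsilon_{j+1}Q_{j+1}.$$

The first two terms are known in period $n$ and cannot be changed. *Cost* will always mean $\mathcal C_n$.

A *strategy* specifies each order as a Borel function of past orders and shocks. We require later orders to have finite fourth moments given any history and any current order. A strategy is *time-consistent* if, after every history, the prescribed order minimizes

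$$\mathbb E_n[\mathcal C_n]+\frac R2\operatorname{Var}_n[\mathcal C_n],$$

given that later orders follow the strategy. This is the backward-induction requirement used by Huberman and Stanzl. Let $L^*(Q,N)$ be the infimum of the period-1 objective over time-consistent strategies.

To describe the deterministic benchmark, define

$$\sigma^2=\sigma_\varepsilon^2+(1-\alpha)^2\lambda^2\sigma_\eta^2,\qquad b=a+\frac R2\alpha\lambda^2\sigma_\eta^2,\qquad r+\frac1r=2+\frac{R\sigma^2}{2b}\quad(r>1),$$

$$\nu=a+\frac R2\lambda^2\sigma_\eta^2-\frac br>0,\qquad \nu_j=\nu+\frac{b(r-1/r)}{r^{2j}-1}.$$

The best deterministic way to buy $x$ shares in $j$ consecutive orders, called the *$j$-order schedule*, has objective $\nu_jx^2+jk$. In particular, $\nu_1=a+R\lambda^2\sigma_\eta^2/2$ corresponds to buying everything at once. With $t$ periods left, the best deterministic value is

$$V_t(x)=\min_{1\le j\le t}(\nu_jx^2+jk)\ge\nu x^2\quad(x\neq0),\qquad V_t(0)=0.\tag{1}$$

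This is Equation (25) of Huberman and Stanzl, minimized over the number of trades, in net terms and conditional on $\varepsilon_1$. When the deadline does not bind, the optimal number of trades is $N^*=\log_rQ+O(1)$.

## 3. Cheapest Time-consistent Execution

Let $Z$ be standard normal and put

$$\Gamma(d)=\sum_{n\ge1}\mathbb E\Big[\big((Z-d\sqrt n)^+\big)^2\Big],\qquad d>0.$$

This function decreases continuously and strictly from $\infty$ to $0$. Define $d^*$ and $B^*$ by

$$\frac R2\sigma^2\,\Gamma(d^*)=\nu_1,\qquad B^*=\frac43\sqrt{a\sigma d^*}.\tag{2}$$

**THEOREM 1.** In the model of Section 2:

(i) For every $B<B^*$ there is a constant $K$ such that, for all $Q$ and $N$, every time-consistent strategy has expected cost at least $BQ^{3/2}-K$.

(ii) For every $B>B^*$, all sufficiently large $Q$, and all $N\ge2\sqrt{aQ/(\sigma d^*)}$, some time-consistent strategy has expected cost at most $BQ^{3/2}$ and variance at most $2Q$. A trader who follows it never sells.

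Hence $L^*(Q,N)/Q^{3/2}\to B^*$ as $Q\to\infty$, uniformly in $N\ge2\sqrt{aQ/(\sigma d^*)}$.

The next two subsections explain the result informally.

### 3.1. FROM A TIE TO A HEDGE

Take a large position $z$ at which the $j$-order and $(j+1)$-order schedules are both optimal. Their objectives agree, but their expected costs differ by an amount of order $\log z$. Let the trader pick the one with the lower mean after a price rise and the other after a fall.

One period earlier, this rule saves an amount of order $z\log z$ in the objective. The saving is large enough to sustain a whole interval of orders in the period before that. These orders have expected costs that spread over a range of order $z^{4/3}$, far more than the size $z$ of a typical price shock. By choosing within this range, the trader can offset earlier shocks almost exactly.

### 3.2. THE LIMIT OF HEDGING

A trader who offsets price rises needs a reserve of avoidable future costs. He builds it by planning to trade faster than necessary, and he draws on it by slowing down. When the reserve is exhausted, he bears price risk again. At position $x$ he can escape that risk by buying everything for about $\nu_1x^2$. A time-consistent plan must therefore keep the remaining variance below about $2\nu_1x^2/R$ even with an empty reserve.

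Suppose that the reserve is replenished by $d\sigma x$ per period. The losses it fails to absorb are then $\sigma x$ times the maximum of a Gaussian random walk with drift $-d$. That maximum has variance $\Gamma(d)$, which forces $d\ge d^*$. In effect, holding position $x$ costs $d^*\sigma x$ per period. Balancing this against $aq^2$ gives orders $q=\sqrt{d^*\sigma x/a}$ and a total cost of

$$\int_0^Q2\sqrt{a\sigma d^*x}\,dx=B^*Q^{3/2}.$$

**REMARK 1.** The constant $B^*$ does not involve $k$. At $k=0$, however, Theorem 1 of Huberman and Stanzl gives $L^*(Q,N)=\nu_NQ^2$. Their theorem is not contradicted here, because it takes the number of trades as given.

**REMARK 2.** The lower bound is due to time consistency. Given enough periods, a committed trader could submit $\lceil Q^{2/3}\rceil$ equal orders, whose shocks have a normal sum $S$ with standard deviation $O(Q^{4/3})$. He could then make a round trip of size $h$, where $2ah^2=(Q^{4/3}\log Q-S)^+$. The mean and the variance of his cost would both be $O(Q^{4/3}\log Q)$.

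## 4. Analysis of the Deadline

Amplifying a tie takes time. In this section assume that $\nu<a$, that is, $R\lambda^2\sigma_\eta^2/2<b/r$, and put

$$g=\frac{a+\nu}{a-\nu}.$$

The assumption holds whenever $\sigma_\eta$ is small enough. If $\sigma_\eta=0$, then $g=2r-1$.

**THEOREM 2.** If $\nu<a$, then $g>r$ and the following hold.

(i) There is a constant $C$ such that, if $N\le\log_gQ-C$, every time-consistent strategy produces the $N$-order schedule.

(ii) For every $\delta>0$ there is a constant $C_\delta$ such that $L^*(Q,N)\le\delta Q^2$ whenever $Q\ge C_\delta$ and $N\ge\log_gQ+C_\delta$.

The best deterministic schedule is always a time-consistent outcome, so (ii) with $\delta<\nu$ shows that uniqueness fails. Since $g>r$, it also gives $L^*(Q,N^*)=o(Q^2)$. The trader needs no more time than the deterministic optimum already takes.

For illustration, take values used by Huberman and Stanzl: $\alpha=0$, $\lambda=10^{-5}$, $R=5\cdot10^{-5}$, $\sigma_\varepsilon^2=0.02$, and $\sigma_\eta^2=1000$. Then $r\approx1.37$ and $g\approx1.74$. As $Q\to\infty$, uniqueness ends at about 57% of $N^*$.

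## 5. Extant Literature

Huberman and Stanzl (2005) is the closest antecedent, and Almgren and Chriss (2000) derive similar schedules. Gu and Steffensen (2015) apply the time-consistent criterion of Basak and Chabakauri (2010) to execution in continuous time. Their basic model has no fee, signal, or random liquidity, and they recover the deterministic solution in it. Almgren and Lorenz (2007), Lorenz and Almgren (2011), and Tse et al. (2013) obtain gains from adaptive trading under commitment. The idea of spending price gains on faster trading to reduce variance comes from that work. Our contribution is to show that it can be made time-consistent, and to find the sharp limit of doing so.

Treating a decision maker as a sequence of players goes back to Strotz (1955) and Peleg and Yaari (1973); He and Zhou (2021) survey the subject. Multiple equilibria are known in mean-variance stopping problems (Christensen and Lindensjö (2019)). Benoit and Krishna (1985) use multiplicity near the end of a finitely repeated game to support many outcomes earlier. We borrow that principle, together with the continuation-value method of Abreu, Pearce and Stacchetti (1990). Here the multiplicity is amplified through the variance term.

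The use of a running maximum to find the least variable martingale above a floor is due to El Karoui and Meziou (2008). We prove the elementary case that we need. The formula for the variance of the maximum follows from Spitzer (1956).

## 6. Concluding Remarks

With a fee per order and enough time, the least time-consistent cost in this model grows like $B^*Q^{3/2}$. The results are asymptotic, and we do not claim a gain at any particular order size. We have not determined the leading constant for deadlines between those of Theorems 1 and 2, nor the uniqueness threshold when $\nu\ge a$.

The strategies rely on two features of the criterion. A mean-variance trader is willing to give away unusually large gains, and time consistency allows him to punish his own deviations. A model that is meant to single out the deterministic schedule in the presence of fees needs a further restriction, for example that orders depend only on the date and the position.

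## Appendix

Write $(t,x)$ for the problem with $t$ periods left and position $x$. An *equilibrium* is a time-consistent strategy for such a problem. Its cost has mean $m$, variance $v$, and objective $J=m+Rv/2$. The continuation of an equilibrium after any history is an equilibrium. Changing the signs of all orders and shocks maps $(t,x)$ to $(t,-x)$.

A move from $x$ to $y$ produces a centered normal shock $\xi$ with standard deviation

$$s(x,y)=\big[\lambda^2\sigma_\eta^2(x-\alpha y)^2+\sigma_\varepsilon^2y^2\big]^{1/2}.$$

We have $s(x,y)=\sigma x+O(x-y)$ and $s(x,y)\ge\sigma y$ for $0\le y\le x$. Put $\ell(x,y)=a(x-y)^2+Rs(x,y)^2/2$. Comparing coefficients gives

$$\ell(x,y)+\nu y^2=\nu x^2+\frac br(x-ry)^2.\tag{3}$$

It follows that $\ell(x,y)+\nu_jy^2$ has minimum $\nu_{j+1}x^2$, attained only at

$$y=\frac{bx}{br+\nu_j-\nu}.\tag{4}$$

This verifies the formula for $\nu_j$. Deleting idle periods never raises the objective of a deterministic path, so (1) follows.

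The *benchmark* is the strategy that always submits the first order of the shortest schedule that is optimal in (1). By Bellman's principle it is an equilibrium. So is following any optimal schedule and reverting to the benchmark after a deviation.

All families of equilibria below are built in finitely many steps from explicit formulas and smallest roots of continuous equations. They are therefore Borel in their parameters. When followed from any history, they move the position monotonically to zero. In particular, they satisfy the moment condition and never sell from a positive position.

**LEMMA 1.** (i) Every equilibrium for $(t,x)$ satisfies $ax^2/t\le m\le J\le\nu_1x^2+k$.

(ii) Suppose that the trader moves from $x$ to $y$ and continues with an equilibrium for $(t-1,y)$ chosen as a Borel function of the current shocks. If the continuation has values $m',v',J'$, then

$$\begin{aligned}m&=f(x-y)+\mathbb Em',\qquad v=\operatorname{Var}(\xi+m')+\mathbb Ev',\\ J&=f(x-y)+\mathbb EJ'+\tfrac R2\operatorname{Var}(\xi+m').\end{aligned}\tag{5}$$

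If $J\le\nu x^2$, this plan can be completed to an equilibrium for $(t,x)$.

*Proof.* The shocks have mean zero and $\sum q_j^2\ge x^2/t$, which gives the first inequality. By induction on $t$, an equilibrium at position zero never trades, because trading has positive expected cost. Moving to zero at once therefore yields at most $\nu_1x^2+k$. This proves (i).

The identities in (5) follow from the law of total variance. Let every deviation to $y'\ne y$ be followed by the benchmark. By (1) and (3), it yields at least $\ell(x,y')+\nu y'^2\ge\nu x^2$. □

Call $y>0$ *$t$-flexible* if there is a center $\bar m$ with the following property. For every horizon $t'\ge t$ and every $m$ with $|m-\bar m|\le y^{5/4}$, some equilibrium for $(t',y)$ has mean $m$ and $J\le\nu y^2$.

**LEMMA 2.** There are arbitrarily large positions that are $t$-flexible for some $t$.

*Proof.* Write $r=e^\omega$. The differences

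$$\Delta_j=\nu_j-\nu_{j+1}=\frac{b\sinh^2\omega}{\sinh(j\omega)\sinh((j+1)\omega)}$$

are strictly decreasing. Let $j$ be large and put $z=\sqrt{k/\Delta_j}$, which is of order $r^j$. For every horizon $t\ge j+1$, both the $j$-order and the $(j+1)$-order schedule are optimal at $z$. Their common objective is $\nu z^2+O(j)$.

By the envelope theorem, the $j$-order schedule has mean $(\nu_j-R\,\partial_R\nu_j)z^2+jk$. The two means therefore differ by

$$\kappa=kR\,|\partial_R\log\Delta_j|=2kRj\,\partial_R\omega+O(1).$$

Since $R/b$ has positive derivative in $R$, so does $\omega$. Thus $\kappa$ is of order $j$.

Let $y=rz+h$ with $|h|\le z^{1/3}$. Move from $y$ to $z$. Continue with the schedule of lower mean if $\xi>0$, and with the other one otherwise. With $s=s(y,z)\ge\sigma z$,

$$\operatorname{Var}(\xi+m')=s^2-\kappa s\sqrt{2/\pi}+\kappa^2/4.$$

By (3) and (5), for large $j$,

$$J\le\nu y^2+\frac brh^2+O(j^2)-\frac R2\kappa\sigma z\sqrt{2/\pi}\le\nu y^2-z.$$

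Lemma 1 makes this an equilibrium.

Now start from $X=r^2z$, move to $y$, and continue with that equilibrium regardless of the shock. By (3), the objective is at most $\nu X^2+brh^2+k-z\le\nu X^2$, so Lemma 1 applies again. The mean is a constant plus

$$-2a(r-1)^2zh+2ah^2.$$

As $h$ varies, it covers an interval of length $4a(r-1)^2z^{4/3}\ge2X^{5/4}$. Hence $X$ is $(j+3)$-flexible. □

**LEMMA 3.** Fix $n$ and $K$, and let $y$ be sufficiently large and $t$-flexible with center $\bar m$. Let $Ky\ge x_0>\dots>x_n=y$, and put $A_i=\sum_{l>i}f(x_{l-1}-x_l)$. Suppose that

$$A_i+\nu y^2+1\le\nu x_i^2\qquad(0\le i<n).\tag{6}$$

Then, for every horizon of at least $t+n$, some equilibrium from $x_0$ has mean $A_0+\bar m$ and $J\le A_0+\nu y^2+1$.

*Proof.* Follow the path. Let $\xi_l^\circ$ be its $l$th shock, truncated to $[-y^{5/4}/n,\,y^{5/4}/n]$. At $y$, use the equilibrium with mean $\bar m-\sum_l\xi_l^\circ$. The truncated shocks are centered, so the overall mean is $A_0+\bar m$.

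At $x_i$, whatever the past shocks, the objective is at most

$$A_i+\nu y^2+\frac R2\sum_{l>i}\mathbb E(\xi_l-\xi_l^\circ)^2.$$

The last term tends to zero as $y\to\infty$, because each $\xi_l$ is normal with standard deviation $O(y)$. Apply Lemma 1 for $i=n-1,\dots,0$. □

If $\nu\ge a$, set $g=2$ in what follows.

**LEMMA 4.** There is an integer $C_0$ such that every sufficiently large $x$ is $\tau(x)$-flexible, where $\tau(x)=\lceil\log_gx\rceil+C_0$.

*Proof.* Put $\gamma_0=(1+g)/2$ and

$$P(\gamma)=\nu(\gamma^2-1)-a(\gamma-1)^2=(\gamma-1)\big[a+\nu-\gamma(a-\nu)\big].$$

For some $c>0$ we have $P(\gamma)\ge c(g-\gamma)$ on $[\gamma_0,g]$.

Let $y$ be large and $t$-flexible, and let $\gamma_0\le\gamma\le g-y^{-1/2}$. Consider the path $\gamma^2y,\ \gamma y+h,\ y$ with $|h|\le y^{1/3}$. For $i=0,1$,

$$\nu x_i^2-A_i-\nu y^2\ge P(\gamma)y^2-O(y^{4/3})\ge cy^{3/2}-O(y^{4/3})\ge1.$$

Lemma 3 applies. As $h$ varies, the mean covers an interval of length $4a(\gamma-1)^2y^{4/3}\ge2(\gamma^2y)^{5/4}$. Thus $\gamma^2y$ is $(t+2)$-flexible.

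Start from a large position given by Lemma 2 and repeat this step with a common $\gamma\in[\gamma_0,(\gamma_0+g)/2]$. After enough repetitions, all points of some interval $[x_*,g^2x_*]$ are $t_0$-flexible for a single $t_0$.

Put $X_0=g^2x_*$ and $X_{i+1}=(g-X_i^{-1/2})^2X_i$. The map $y\mapsto(g-y^{-1/2})^2y$ is continuous and increasing for $y\ge x_*$, and its image of $[x_*,X_i]$ contains $[X_0,X_{i+1}]$. By induction, all of $[x_*,X_i]$ is $(t_0+2i)$-flexible. The $X_i$ grow at least geometrically, so $\sum_iX_i^{-1/2}<\infty$. Therefore $X_i/g^{2i}$ is bounded away from zero, which proves the lemma. □

**LEMMA 5.** For every $\delta>0$ there are $c,C>0$ with the following property. For each $X\ge C$ there is a closed interval $I$ of length $cX^2$ such that, for all $x\in[X-X^{2/3},X]$, $m\in I$, and $t\ge\tau(X)+C$, some equilibrium for $(t,x)$ has mean $m$ and $J\le\delta X^2$.

*Proof.* Put $\theta=\nu/a$. Choose $n\ge2$ so large that

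$$(n+1)a\theta^2+\nu\le\min(\delta,\nu/4)\,(1+n\theta)^2.$$

Let $y=X/(1+n\theta)$, which is $\tau(X)$-flexible for large $X$. For $0\le h\le\theta y/2$, use the path

$$x_0=x,\qquad x_1=(1+(n-1)\theta)y+h,\qquad x_i=(1+(n-i)\theta)y\quad(i\ge2).$$

For $2\le i<n$ we have $\nu x_i^2-A_i-\nu y^2\ge(n-i)(\nu\theta y^2-k)\ge1$. Moreover, uniformly in $x$ and $h$,

$$A_0=na\theta^2y^2+2ah^2+o(y^2).$$

Hence $A_0+\nu y^2+1\le\min(\delta,\nu/4)X^2$ for large $X$. Since $A_1\le A_0$ and $x_0>x_1\ge X/2$, condition (6) also holds for $i=0,1$.

Apply Lemma 3. As $h$ varies, the mean covers
$$I=\bar m+na\theta^2y^2+[a\theta^2y^2/8,\ a\theta^2y^2/4].\qquad\square$$

**LEMMA 6.** Let $0<\delta<1$ and $K_0=1+\sqrt{\nu_1/a}$. If $x$ is sufficiently large and $t>\tau(K_0x)$, the condition $J\le\nu x^2$ in Lemma 1 can be replaced by $J\le(1-\delta)\nu_1x^2$.

*Proof.* Follow a deviation to $y'\le\delta x/2$ or $y'\ge K_0x$ by the benchmark. In both cases $\ell(x,y')\ge(1-\delta)\nu_1x^2$.

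Every other $y'$ is $(t-1)$-flexible. After a deviation to it, use the continuation with mean $\bar m+y'^{5/4}\operatorname{sgn}\xi$. The variance is then at least $y'^{5/2}\ge(\delta x/2)^{5/2}$, so the objective exceeds $\nu_1x^2$ for large $x$. □

Fix $d>0$. For independent standard normal $Z_i$, put

$$Y_n=\sum_{i\le n}(Z_i-d),\qquad G_n=\max_{0\le i\le n}Y_i,\qquad G=\sup_nG_n.$$

Since $e^{2dY_n}$ is a martingale, $\mathbb P(G>u)\le e^{-2du}$. Spitzer's (1956) identity states that

$$\mathbb Ee^{-\theta G}=\exp\sum_{n\ge1}\frac1n\big(\mathbb Ee^{-\theta Y_n^+}-1\big),\qquad\theta\ge0.$$

Taking second cumulants gives $\operatorname{Var}G=\sum_n n^{-1}\mathbb E[(Y_n^+)^2]=\Gamma(d)$. For $u\ge0$ define

$$\psi(u)=\mathbb E\max(u,G)-\mathbb EG,\qquad\varphi(u)=\operatorname{Var}\max(u,G).$$

**LEMMA 7.** (i) $\psi$ is nondecreasing and 1-Lipschitz, with $\psi(0)=0$. Also $\varphi(u)\le\Gamma(d)$ and $\varphi(u)=O(e^{-2du})$.

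(ii) If $\tilde u=(u+d-Z)^+$, then
$$\mathbb E\psi(\tilde u)=\psi(u)+d,\qquad\operatorname{Var}(Z+\psi(\tilde u))+\mathbb E\varphi(\tilde u)=\varphi(u).$$

(iii) $\sum_{n\ge1}\mathbb E[G_n(G_n-G_{n-1})]=\Gamma(d)$.

*Proof.* The claims about $\psi$ are immediate. A 1-Lipschitz map does not increase variance, and $\varphi(u)\le\mathbb E[((G-u)^+)^2]$. This gives (i).

Write $G=\max(0,Z-d+G')$, where $G'$ is a copy of $G$ independent of $Z$. Then $\max(u,G)=Z-d+\max(\tilde u,G')$. Conditioning on $Z$ gives (ii).

On the event $G_n>G_{n-1}$ the walk is at its maximum, so $\mathbb E[G\mid Z_1,\dots,Z_n]=G_n+\mathbb EG$ there. Hence

$$\mathbb EG^2=\sum_n\mathbb E[G(G_n-G_{n-1})]=\sum_n\mathbb E[G_n(G_n-G_{n-1})]+(\mathbb EG)^2,$$

which is (iii). □

*Proof of Theorem 1(i).* We may assume $B>0$. Write $B=\frac43\sqrt{a\sigma d}$ with $0<d<d^*$, and put $F(x)=B|x|^{3/2}$. By convexity, for all real $x$ and $q$,

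$$aq^2+F(x-q)-F(x)\ge aq^2-F'(x)q\ge-\frac{F'(x)^2}{4a}=-\sigma d|x|.\tag{7}$$

Let $K_N$ be the supremum of $F(x)-m$ over all equilibria with any position $x$ and any horizon $t\le N$. It is finite because $m\ge ax^2/N$. We must show that the nondecreasing sequence $K_N$ is bounded.

Suppose that $K_N\to\infty$. For each $N$ choose an equilibrium with horizon $t\le N$ and $F(x)-m\ge K_N-1$, taking $x\ge0$ by symmetry. Then $x\to\infty$. Eventually $m\le Bx^{3/2}$, so $t\ge ax^2/m\to\infty$.

Fix $n$, and let $x=x_0,x_1,\dots,x_n$ be the successive positions. Let $m_j$ be the mean of the continuation after $j$ periods. Then

$$M_j=\sum_{i\le j}\big[f(q_i)+\xi_i\big]+m_j-m$$

is the martingale of conditional means of the centered total cost. By Lemma 1,

$$\mathbb EM_n^2\le v\le\frac2R(\nu_1x^2+k).\tag{8}$$

Every continuation is an equilibrium, so $m_j\ge F(x_j)-K_N\ge m+F(x_j)-F(x)-1$. Together with (7), this gives

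$$M_j\ge\sum_{i\le j}\big(\xi_i-\sigma d|x_{i-1}|\big)-1.$$

Since $a\,\mathbb E\sum_i q_i^2\le m\le Bx^{3/2}$, we have $\|x_i-x\|_2=O(x^{3/4})$ for $i\le n$. Put $Z_i=((1-\alpha)\lambda\eta_i+\varepsilon_{i+1})/\sigma$. These variables are independent and standard normal. The pair $(x_{i-1},x_i)$ is independent of $(\eta_i,\varepsilon_{i+1})$, so $\|\xi_i-\sigma xZ_i\|_2=O(x^{3/4})$. Consequently

$$M_j\ge\sigma x(Y_j-e_j),\qquad\|e_j\|_2\to0\quad(j\le n).$$

The increment $G_j-G_{j-1}$ is nonnegative, is known after $j$ periods, and vanishes unless $Y_j=G_j$. Therefore

$$\mathbb E[M_nG_n]=\sum_{j\le n}\mathbb E[M_j(G_j-G_{j-1})]\ge\sigma x\Big(\sum_{j\le n}\mathbb E[G_j(G_j-G_{j-1})]-o(1)\Big).$$

The left side is a covariance, since $\mathbb EM_n=0$. Apply the Cauchy–Schwarz inequality and (8), divide by $\sigma x$, and let $N\to\infty$. By (2),

$$\sum_{j\le n}\mathbb E[G_j(G_j-G_{j-1})]\le\sqrt{\Gamma(d^*)\operatorname{Var}G_n}.$$

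Now let $n\to\infty$. Lemma 7(iii) yields $\Gamma(d)\le\Gamma(d^*)$, which contradicts $d<d^*$. □

*Proof of Theorem 1(ii).* Choose $d>d^*$ and $B_1$ with $\frac43\sqrt{a\sigma d}<B_1<B$. Define $\delta\in(0,1/4)$ by

$$\frac R2\sigma^2\Gamma(d)=(1-4\delta)\nu_1.$$

Let $X$ be a large constant, independent of $Q$. The implied constants below do not depend on $X$. Apply Lemma 5 with $\delta\nu_1/2$ in place of $\delta$, and let $m_0\le\delta\nu_1X^2/2$ be the left endpoint of $I$. Put

$$v_0=\frac{\delta\nu_1X^2}{R},\qquad F(x)=m_0+B_1x^{3/2},\qquad T(x)=T_0+\frac{8a}{3B_1}\sqrt x.$$

Because $\tau$ grows logarithmically, we can choose $T_0$ so that $t\ge T(x)$ meets the horizon requirements of Lemmas 5 and 6 for all $x\ge X-X^{2/3}$.

*Claim.* Let $x\ge X-X^{2/3}$, $u\ge0$, $t\ge T(x)$, and

$$F(x)+\sigma x\psi(u)\le m\le F(x)+5\sigma x^{5/4}.\tag{9}$$

Then some equilibrium for $(t,x)$ has mean $m$ and variance

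$$v\le(1+\delta)\sigma^2x^2\varphi(u)+v_0+x.\tag{10}$$

For $x\le X$, condition (9) implies $m\in I$ when $X$ is large, and Lemma 5 gives $v\le v_0$. For $x>X$ we assume the claim for positions up to $x-1$ and proceed in four steps.

*Step 1: the order.* For a standard normal $Z$, set

$$\bar u=\min(u,x^{1/4}),\qquad\tilde u=(\bar u+d-Z)^+,\qquad u'=\min(\tilde u,2x^{1/4}).$$

By Lemma 7, $0\le\mathbb E\psi(u')\le\psi(\bar u)+d\le x^{1/4}+d$. Consider the continuous function

$$H(q)=aq^2+k+F(x-q)+s(x,x-q)\,\mathbb E\psi(u').$$

At $q_0=F'(x)/(2a)=3B_1\sqrt x/(4a)$, Taylor's formula gives

$$H(q_0)\le F(x)+\sigma x\psi(u)-\Big(\frac{9B_1^2}{16a}-\sigma d\Big)x+O(x^{3/4})<m.$$

By convexity of $F$,

$$H(x^{2/3})\ge F(x)+ax^{4/3}-\tfrac32B_1x^{7/6}>m.$$

Let $q$ be the smallest root of $H(q)=m$ in $[q_0,x^{2/3}]$, and put $y=x-q$. Then $X-X^{2/3}\le y\le x-1$. Since $\sqrt x-\sqrt y\ge q_0/(2\sqrt x)$, we also have $T(y)\le T(x)-1$.

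*Step 2: the continuation.* Write $s=s(x,y)$. For large $X$ we have $\sigma y\le s\le2\sigma y$ and $s^2\le(1+\delta)\sigma^2x^2$. Move to $y$, take $Z=\xi/s$, and set

$$m'=F(y)+s\psi(u').$$

The triple $(y,u',m')$ satisfies (9) for every value of $Z$, because

$$\sigma y\psi(u')\le s\psi(u')\le4\sigma yx^{1/4}\le5\sigma y^{5/4}.$$

Continue with the equilibrium that the claim provides for this triple. By (5), the overall mean is $H(q)=m$.

*Step 3: the variance.* By (5) and the induction hypothesis,

$$v\le(1+\delta)\sigma^2x^2\big[\operatorname{Var}(Z+\psi(u'))+\mathbb E\varphi(u')\big]+v_0+y.$$

We have $0\le\tilde u-u'\le(d-x^{1/4}-Z)^+$. As $\psi$ is 1-Lipschitz and $\varphi$ is bounded, replacing $u'$ by $\tilde u$ changes the bracket by $O(e^{-cx^{1/4}})$ for some $c>0$. After the replacement, Lemma 7 shows that the bracket equals

$$\varphi(\bar u)\le\varphi(u)+\varphi(x^{1/4})=\varphi(u)+O(e^{-2dx^{1/4}}).$$

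For large $X$ these errors add at most $1$ to $v$. Since $y+1\le x$, (10) follows.

*Step 4: time consistency.* By (9), (10), and $\varphi\le\Gamma(d)$,

$$J\le\delta\nu_1X^2+(1+\delta)(1-4\delta)\nu_1x^2+O(x^{3/2})\le(1-\delta)\nu_1x^2$$

for large $X$. Lemma 6 completes the plan to an equilibrium, which proves the claim.

Finally, take $x=Q$, $u=Q^{1/4}$, and $m=F(Q)+\sigma Q\psi(u)$. For large $Q$ we obtain $m\le BQ^{3/2}$ and $v\le2Q$. Since $B_1>B^*$, we also have

$$T(Q)\le\frac{8a}{3B^*}\sqrt Q=2\sqrt{\frac{aQ}{\sigma d^*}}.\qquad\square$$

*Proof of Theorem 2.* Setting $x=ry\neq0$ in (3) gives $\nu(r^2-1)>a(r-1)^2$. Thus $P(r)>0$, which means $r<g$. Part (ii) follows from Lemma 5 with $x=X=Q$.

For (i), put $\beta=2a(1-1/g)=4a\nu/(a+\nu)>2\nu$ and

$$\Lambda_X(x)=\nu X^2-\beta X(X-x),\qquad0\le x\le X.$$

For fixed $x$, this is decreasing in $X\ge x$. In particular, $\Lambda_X(x)\le\nu x^2$. Call $X>0$ a *$t$-barrier* if every equilibrium for $(t,x)$

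(a) follows the $t$-order schedule when $|x|\ge X$, and

(b) has $J\ge\Lambda_X(|x|)$ when $|x|\le X$.

Clearly $1$ is a 1-barrier. It suffices to find $t$-barriers of size $O(g^t)$.

Let $X$ be a $t$-barrier. In the problem $(t+1,x)$ with $x\ge0$, consider a move to $y$ followed by equilibrium play. If $|y|\ge X$, then

$$J=\ell(x,y)+k\mathbf 1_{y\ne x}+\nu_ty^2+tk\ge\nu x^2.\tag{11}$$

If $|y|<X$, then (5) gives

$$J\ge a(x-|y|)^2+\Lambda_X(|y|).\tag{12}$$

For $x\le gX$, bound the square in (12) below by its tangent at $(g-1)X$. Using $2a(g-1)=\beta g$ and $a(g-1)^2+\nu=\nu g^2$, we get

$$J\ge\Lambda_{gX}(x)+\beta(g-1)X(X-|y|)\ge\Lambda_{gX}(x).$$

For $x\ge gX$, the right side of (12) decreases in $|y|\le X$. Hence

$$J\ge a(x-X)^2+\nu X^2=\nu x^2+(a-\nu)(x-X)(x-gX).\tag{13}$$

These bounds establish (b) at horizon $t+1$ for every $X'\ge gX$.

Property (a) holds at $(t+1,x)$ if the following three conditions do:

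1. $bx/(br+\nu_t-\nu)\ge X$.
2. $R\sigma^2x^2/2>k$.
3. Every move to $|y|<X$ yields more than $\nu_{t+1}x^2+(t+1)k$.

Indeed, by condition 1 and (11), the move (4) with $j=t$ yields exactly $\nu_{t+1}x^2+(t+1)k$. Every other $y\ne x$ with $|y|\ge X$ yields more by strict convexity. Condition 2 excludes $y=x$, and condition 3 excludes the rest.

For fixed $t$ and $X$, all three conditions hold for large $x$. To check the third, note that continuation means at $|y|<X$ lie in $[0,\nu_1X^2+k]$. By (5) and the triangle inequality for standard deviations,

$$J\ge a(x-X)^2+\frac R2\Big[\big(\lambda\sigma_\eta(x-X)-\nu_1X^2-k\big)^+\Big]^2=(\nu_1-o(1))x^2,$$

and $\nu_1>\nu_{t+1}$. Thus $t$-barriers $X_t\ge g^{t-1}$ exist for every $t$.

Now let $t$ exceed a sufficiently large constant, let $X\ge g^{t-1}$ be a $t$-barrier, and let $x\ge(1+t^{-2})gX$. Condition 1 holds because $g>r$ and $\nu_t\to\nu$. Condition 2 holds because $x\ge g^t$. Condition 3 follows from (13), since $\nu_{t+1}-\nu=O(r^{-2t})$ and therefore

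$$(a-\nu)(x-X)(x-gX)\ge\frac{(a-\nu)(1-1/g)}{1+t^2}\,x^2>(\nu_{t+1}-\nu)x^2+(t+1)k.$$

We may thus take $X_{t+1}=(1+t^{-2})gX_t$ for all large $t$. The product $\prod_t(1+t^{-2})$ converges, so $X_t=O(g^t)$. □
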